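\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\EVAL}{\mathrm{EVAL}}
\newcommand{\BEST}{\mathrm{BEST}}
\newcommand{\SAMPLE}{\mathrm{SAMPLE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Easy to Learn Alone, Hard to Learn Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christiano showed that $N$ mutually distrustful users can share the cost of learning from $M$ experts. Over $T$ rounds every subset of them has regret $O(\sqrt{T(N+\log M)})$, compared with $O(\sqrt{TN\log M})$ if they learn separately. His algorithm enumerates the experts. We ask whether the improvement can be kept when there are too many experts to enumerate, but the single-user problem has an efficient algorithm.

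In general, almost none of it can. Assuming only one-way functions, for every $\delta>0$ we construct a problem in which one user can achieve regret $O(\sqrt{T\log M})$ in polynomial time, while every polynomial-time collaborative algorithm has regret $\Omega(\sqrt{TN^{1-\delta}\log M})$. We also determine, unconditionally, the power of black-box reductions. With $Q\ge T^2$ calls to multiplicative weights and to an exact optimization oracle, the optimal regret is
\[
\Theta\Big(\min\Big\{T,\sqrt{T\big(N+\log M+N\log M/\log Q\big)}\Big\}\Big).
\]
Thus $Q$ calls let only about $\log Q$ users pool their data.
\end{abstract}

\section{Introduction}

A learning system with many users would like to pool their observations, but some users may be dishonest and others may simply want different things. Christiano \cite{christiano} showed that the statistical cost of this uncertainty is small. For prediction with expert advice, he gave an algorithm under which every subset of the users does nearly as well as if its members had found each other in advance. He proposed this requirement as a general way of turning single-user learning problems into collaborative ones.

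That paper describes two approaches. The first introduces specialists for all subsets of the users, and takes time exponential in the number of users. The second reverses the problem, so that each expert learns which users to advise, and takes time linear in the number of experts. Neither is efficient for the many learning problems that have exponentially many experts and are solved by exploiting their structure. Two of the open questions in \cite{christiano} concern particular problems of this kind. The best possible outcome would be a general theorem: whenever one user can learn efficiently, many users can collaborate efficiently.

We show that no such theorem holds, and that the failure is nearly as large as it could be. Among black-box reductions, it is optimal to split the users into small blocks and try every subset of each block. If one-way functions exist, there is an explicit problem on which no efficient algorithm of any kind does much better than leaving each user alone.

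Both results use an expert who is excellent for a constant fraction of the users, but who never takes the lead on any data set that the algorithm manages to assemble. A single-user learner may ignore an expert until it takes the lead. A collaborative learner has to compete with it from the start.

\subsection{Our model}

There are $N$ users and a set $\X$ of $M\ge2$ experts. In round $t=1,\dots,T$, a user $u_t$ arrives, the algorithm chooses $x_t\in\X$, and a loss function $\ell_t:\X\to[-1,1]$ is reported. For a set of users $H$ and an expert $x$, write
\[
\Reg(H,x)=\sum_{t\le T:\,u_t\in H}\big(\ell_t(x_t)-\ell_t(x)\big).
\]
The \emph{regret} of an algorithm is the supremum of $\E\,\Reg(H,x)$ over $H$, $x$, and sequences $(u_t,\ell_t)$ fixed in advance. We call negative loss \emph{gain}.

The algorithm is centralized and knows $T$. In our lower bounds all reports are truthful, so differences in taste are the only obstacle. These conventions make the lower bounds stronger.

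There are two benchmarks. Running a separate learner for each user gives regret $O(\sqrt{TN\log M})$. The algorithm of \cite{christiano} gives $O(\sqrt{T(N+\log M)})$. Our main result says that efficient algorithms can be stuck at the first benchmark. The full statement is Theorem~\ref{explicit} in Section~\ref{together}; here is a special case.

\begin{corollary}\label{simple}
Suppose there are one-way functions secure against polynomial-size circuits, and let $\delta>0$. For infinitely many $N$ there is an experts problem with $N\le\log_2M\le N^{1+\delta}$, and with losses computable in time $\poly(N)$, such that:
\begin{itemize}
\item A single user can achieve regret $O(\sqrt{T\log M})$ in time $\poly(N,T)$.
\item For every polynomially bounded $T\ge N^2$, every polynomial-time algorithm for $N$ users has regret $\Omega(\sqrt{TN^{1-\delta}\log M})$.
\end{itemize}
\end{corollary}

On this problem Christiano's algorithm has regret $O(\sqrt{T\log M})$, so robustness is statistically free. After each user has made $N$ decisions, its average regret per round is $O(N^{-(1-\delta)/2})$. Theorem~\ref{explicit} shows that at that point every efficient algorithm still has average regret $\Omega(1)$.

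Our other result needs no assumption and is tight up to constants. A \emph{black-box algorithm} knows the experts by their names $1,\dots,M$ and accesses the losses through three routines. Here $\omega$ is any real vector indexed by the completed rounds.
\begin{itemize}
\item $\EVAL(t,x)$ returns $\ell_t(x)$ for a completed round $t$.
\item $\BEST(\omega)$ returns a uniformly random minimizer of $\sum_t\omega_t\ell_t(x)$.
\item $\SAMPLE(\omega)$ returns $x$ with probability proportional to $\exp(-\sum_t\omega_t\ell_t(x))$.
\end{itemize}
All other computation is free. One call to $\SAMPLE$ per round implements multiplicative weights, which solves the single-user problem optimally.

\begin{theorem}\label{blackbox}
Let $T\ge\max\{N,4\}$ and $Q\ge T^2$. The optimal regret of a black-box algorithm that makes at most $Q$ calls in total is
\[
\Theta\left(\min\left\{T,\ \sqrt{T\left(N+\log M+\frac{N\log M}{\log Q}\right)}\right\}\right).
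\]
The lower bound holds for binary classification, even if the algorithm sees the instances in advance and may predict arbitrary labels.
\end{theorem}

To read this bound, consider how many decisions each user must make before the average regret falls to $\epsilon$. Alone, the answer is of order $\epsilon^{-2}\log M$. With $Q$ calls it is of order
\[
\frac1{\epsilon^2}\left(1+\frac{\log M}{\min\{N,\log Q\}}\right).
\]
In particular, for $T\ge N\log M$, a budget $Q\ge T^2$ matches Christiano's bound only if $Q\ge\min\{2^N,M\}^{\Omega(1)}$. Up to a polynomial, one must pay for one of the two enumerations in \cite{christiano}.

\subsection{Related work}

\textbf{Hardness of collaboration.} Qiao \cite{qiao} studied collaborative PAC learning with adversarial users, gave an algorithm that searches over subsets of users, and conjectured that polynomially many oracle calls do not suffice. Deng and Qiao \cite{dengqiao} proved that fitting a few classifiers to many users is NP-hard. They pointed out that this restricts only learners of a particular form, and asked for hardness of sample-efficient learning itself. Theorem~\ref{explicit} gives such a result for the online model. Their models have realizability assumptions and adaptive sampling, and we do not settle their questions as posed.

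\textbf{Multi-group learning} asks for low regret on each member of a family of groups \cite{blumlykouris}. Our groups are all the subsets of users. Acharya et al.\ \cite{acharya} combine one black-box learner per group using specialists \cite{specialists,blummansour}. The upper bound in Theorem~\ref{blackbox} just applies their method within blocks; our contribution is that this is optimal. Deng, Hsu and Liu \cite{denghsuliu} avoid enumerating groups by assuming an oracle that optimizes jointly over groups and hypotheses. Okoroafor \cite{okoroafor} asks, in the batch setting, whether there is a lower bound for learners with separate oracles. Optimizing over our groups is trivial, so Theorem~\ref{blackbox} is a tight online bound of that kind.

\textbf{Oracle lower bounds.} Hazan and Koren \cite{hazankoren} showed that an optimization oracle does not make single-user online learning efficient. Attias, Hanneke and Ramaswami \cite{attias} study tradeoffs between regret and the number of such calls. Our algorithms are handed an optimal online learner, so the cost we measure comes entirely from collaboration.

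\textbf{Computational sample complexity.} Combining a pseudorandom object with an error-correcting encoding of its seed, so that enough data makes learning easy, is an idea of Decatur, Goldreich and Ron \cite{dgr}; see also Servedio \cite{servedio}. In our construction the encoding is never shown to the learner. It determines which users an expert serves. The decoding property that we need resembles that of extractor codes \cite{extractorcodes}. Awasthi et al.\ \cite{awasthi} derived computational lower bounds on regret, for a different problem, from planted clique.

\section{Our lower bounds}

\subsection{Background: standard tools}

We use three standard facts.

First, multiplicative weights with learning rate $\eta$, run for $T$ rounds on $M$ experts with losses in $[-1,1]$, has expected regret at most $(\ln M)/\eta+\eta T/2$ \cite{plg}.

Second, a sum of $r$ independent uniform signs has expected absolute value at least $\sqrt{r/2}$ \cite{szarek}. Suppose that each of $n\le T$ items receives $r=\lfloor T/n\rfloor$ independent uniform labels in $\{\pm1\}$, and let $Y_z$ be the sum of the labels of item $z$. Since $nr\ge T/2$,
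\begin{equation}\label{walk}
\E\sum_z|Y_z|\ge n\sqrt{r/2}\ge\tfrac12\sqrt{nT}.
\end{equation}
Whenever a construction uses fewer than $T$ rounds, we fill the rest with the zero loss function.

Third, if there are one-way functions secure against polynomial-size circuits, then for every polynomially bounded $n(\lambda)$ there is a \emph{pseudorandom generator} $s\mapsto F_s$ from $\{0,1\}^\lambda$ to $\{\pm1\}^n$ \cite{hill}. It is computable in polynomial time, and polynomial-size circuits distinguish $F_s$, for uniform $s$, from a uniform string with advantage only $\lambda^{-\omega(1)}$.

\subsection{Basic construction}\label{basic}

This section proves the lower bound in Theorem~\ref{blackbox}. The main case is $M\ge Q^6$. Put
\[
k=\min\left\{\left\lfloor\frac{\ln M}{6\ln Q}\right\rfloor,\left\lfloor\frac TN\right\rfloor\right\}\ge1,
\qquad Z=[N]\times[k],\qquad n=Nk.
\]
The elements of $Z$ are \emph{items}, and an expert is a vector in $\{\pm1\}^Z$. In a fixed order, each item $(u,j)$ is presented $\lfloor T/n\rfloor$ times to user $u$. Round $t$ has an item $z_t$ and an independent uniform label $y_t\in\{\pm1\}$, and $\ell_t(x)=-y_tx(z_t)$. The algorithm may be told all the items in advance, and each label at the end of its round.

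Let $\sigma_z$ be the majority label of item $z$, with ties broken towards $+1$. Choose $h\in\{\pm1\}^N$ uniformly and independently, and define
\[
f(u,j)=h_u\sigma_{(u,j)},\qquad H=\{u:h_u=1\}.
\]
The expert $f$ is the best possible for $H$ and the worst possible for everyone else. We will hide it among decoys that behave like uniform vectors.

For $w\in\mathbb R^Z$, let $\rho_w(f)=\Pr_\xi[\ip w\xi\ge\ip wf]$, where $\xi$ is uniform in $\{\pm1\}^Z$. This is the fraction of all vectors that score at least as well as $f$. The first lemma says that no weighting of the data is likely to make $f$ stand out, even if the weighting depends on all the labels.

\begin{lemma}\label{rank}
For every fixed $\sigma$, $w$ and $p>0$, we have $\Pr_h[\rho_w(f)<p]\le2p^{1/k}$.
\end{lemma}
\begin{proof}
Let $f^1,\dots,f^k$ be independent copies of $f$, with superscripts read modulo $k$. Rearrange their columns by setting $\xi^a(u,j)=f^{a+j}(u,j)$ for $a\in[k]$. Each column of $f$ is uniform, and the columns of $\xi^a$ come from different copies. So each $\xi^a$ is uniform in $\{\pm1\}^Z$. Also $\sum_a\xi^a=\sum_if^i$. If $\ip w{f^i}\ge\tau$ for all $i$, it follows that $\ip w{\xi^a}\ge\tau$ for some $a$. Hence, for every $\tau$,
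\[
\Pr_h[\ip wf\ge\tau]^k\le k\Pr_\xi[\ip w\xi\ge\tau].
\]
If some outcome has $\rho_w(f)<p$, let $\tau$ be the least value of $\ip wf$ among such outcomes. The right side is then less than $kp$, and $k^{1/k}\le2$.
\end{proof}

The second lemma supplies the decoys.

\begin{lemma}\label{decoys}
There are $d_1,\dots,d_M\in\{\pm1\}^Z$ such that every closed halfspace containing at least an $M^{-1/2}$ fraction of $\{\pm1\}^Z$ contains $d_i$ for at least $\sqrt M/2$ indices $i$.
\end{lemma}
\begin{proof}
Choose the $d_i$ independently and uniformly. By the Chernoff bound, a given halfspace fails with probability at most $e^{-\sqrt M/8}$. Halfspaces have VC dimension $n+1$, so by Sauer's lemma they cut out at most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ subsets of the cube. Since $\sqrt M/8\ge T^6/8>(n+1)^2$, a union bound applies.
\end{proof}

Choose $i^*\in[M]$ uniformly and independently. In the \emph{null run} of an algorithm, the experts are $d_1,\dots,d_M$. In the \emph{planted run}, $d_{i^*}$ is replaced by $f$.

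\begin{lemma}\label{coupling}
The two runs can be coupled so that, except with probability $10/Q^2$, the algorithm suffers the same loss in every round of both.
\end{lemma}
\begin{proof}
Fix the labels, and give the algorithm the same coins in both runs. The null run is independent of $(h,i^*)$. We couple the answers optimally, one call at a time, until they first differ. The probability that the first difference occurs at a given call is at most the expected total variation distance between the two answer distributions, evaluated at the query made in the null run.

A call to $\EVAL$ can differ only if it names $i^*$, which has probability $1/M$.

In a call to $\BEST$ or $\SAMPLE$, the score $-\sum_t\omega_t\ell_t(x)$ has the form $\ip wx$. Let $P_0$ and $P_1$ be the distributions of the answer for the null and planted experts. Away from $i^*$, both are multiples of the distribution obtained by deleting expert $i^*$. Their distance is therefore at most $P_0(i^*)+P_1(i^*)$. The first term has mean $1/M$.

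Under $P_1$, every expert that scores at least as well as $f$ is at least as likely as $i^*$. If $\rho_w(f)\ge M^{-1/2}$, Lemma~\ref{decoys} gives at least $\sqrt M/2$ such experts, counting $f$ in place of $d_{i^*}$. Then $P_1(i^*)\le2/\sqrt M$. By Lemma~\ref{rank} and the choice of $k$, the expected distance is at most
\[
\frac1M+\frac2{\sqrt M}+2M^{-1/(2k)}\le\frac5{Q^3}.
\]

If all answers agree, the losses can differ only in a round where the null run plays $i^*$. This has probability at most $1/M$ per round. The total failure probability is at most $5(Q+T)/Q^3\le10/Q^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{blackbox}]
Suppose $M\ge Q^6$. In the null run, $y_t$ is a uniform sign independent of $H$ and of the prediction in round $t$. So the algorithm's expected gain on $H$ is zero. By Lemma~\ref{coupling}, its expected gain on $H$ in the planted run is at most $2T\cdot10/Q^2\le20/T^3$. Each user lies in $H$ with probability $1/2$, so by \eqref{walk} the expected gain of $f$ on $H$ is at least $\sqrt{nT}/4$. As $T\ge4$,
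\[
\E\,\Reg(H,i^*)\ge\frac{\sqrt{nT}}4-\frac{20}{T^3}\ge\frac{\sqrt{nT}}{12}
=\Omega\left(\min\left\{T,\sqrt{\frac{TN\log M}{\log Q}}\right\}\right).
\]
Some fixed choice of the labels, $h$ and $i^*$ gives at least this much regret.

The other two terms hold for every $M\ge2$ and every algorithm. Both use uniform labels, on which the algorithm's total expected gain is zero; experts are duplicated as needed to make $M$ in all.

For the first, take $\min\{T,\lfloor\log_2M\rfloor\}$ items, all sign patterns as experts, and all users as $H$. Then \eqref{walk} gives regret $\Omega(\min\{T,\sqrt{T\log M}\})$.

For the second, give each user one item and take the two constant experts. Let $H_+$ and $H_-$ be the users with majority label $+1$ and $-1$. By \eqref{walk}, $\Reg(H_+,+1)+\Reg(H_-,-1)$ has mean at least $\sqrt{NT}/2$, so the regret is $\Omega(\sqrt{NT})$. This also covers the case $M<Q^6$, where $N\log M/\log Q<6N$.

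The largest of the three bounds is within a constant of the claimed expression.
\end{proof}

\subsection{A matching algorithm}

Algorithm~\ref{blocks} divides the users into blocks, runs multiplicative weights for every subset of each block, and combines the results as in \cite{acharya}.

\begin{algorithm}[ht]
\caption{Collaboration within blocks}\label{blocks}
$g\gets\min\{N,\lfloor\log_2(Q/T)\rfloor\}$, \ $b\gets\lceil N/g\rceil$\;
$\eta\gets\sqrt{2b\ln M/T}$, \ $\epsilon\gets\frac14\sqrt{N/T}$\;
Divide the users into $b$ blocks of size at most $g$\;
$W_S\gets1$ for every subset $S$ of every block\;
\For{$t=1,\dots,T$}{
Let $\mathcal S_t$ consist of the subsets of $u_t$'s block that contain $u_t$\;
\For{$S\in\mathcal S_t$}{
$x_t^S\gets\SAMPLE(\omega)$, where $\omega_\tau=\eta\,\mathbf 1[u_\tau\in S]$ for $\tau<t$\;
$p_t(S)\gets W_S/\sum_{S'\in\mathcal S_t}W_{S'}$\;
}
Play $x_t^S$ with probability $p_t(S)$\;
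Obtain each $\ell_t(x_t^S)$ from $\EVAL$, and set $\bar\ell_t\gets\sum_Sp_t(S)\ell_t(x_t^S)$\;
$W_S\gets W_S\big(1+\epsilon(\bar\ell_t-\ell_t(x_t^S))\big)$ for every $S\in\mathcal S_t$\;
}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{blackbox}]
The algorithm makes at most $2^g\le Q/T$ calls per round. Fix $H$, $x$ and a block $B$. Let $S=H\cap B$, and let $T_S$ be the number of rounds with $u_t\in S$.

The update keeps the weights positive and preserves their total within the block, so $W_S\le2^{|B|}$ at all times. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,
\[
\sum_{t:u_t\in S}\big(\bar\ell_t-\ell_t(x_t^S)\big)\le\frac{|B|\ln2}{\epsilon}+4\epsilon T_S.
\]
The guarantee for multiplicative weights gives
\[
\E\sum_{t:u_t\in S}\big(\ell_t(x_t^S)-\ell_t(x)\big)\le\frac{\ln M}\eta+\frac{\eta T_S}2.
\]
Adding these and summing over blocks yields $\E\,\Reg(H,x)\le4\sqrt{NT}+\sqrt{2bT\ln M}$. Finally, $b=O(1+N/\log Q)$ because $Q/T\ge\sqrt Q$, and the regret never exceeds $2T$.
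\end{proof}

\subsection{Improving the construction: removing the oracle}\label{nooracle}

The oracle in Section~\ref{basic} reveals the hidden expert to anyone who finds data on which it leads, and otherwise keeps it secret. We now want a public, efficient algorithm with the same behavior. A pseudorandom expert is easy to keep secret. The difficulty is to reveal it on \emph{every} sequence on which it leads, as a single-user regret bound requires.

Our solution is to let the expert's seed $s$ determine the set $H_s$ of users it serves. The expert can lead only on data that is concentrated on $H_s$. We arrange that any such concentration is itself a noisy encoding of $s$. Write $\chi_s(u)=1$ if $u\in H_s$, and $\chi_s(u)=-1$ otherwise. The following lemma is proved in Appendix~\ref{sets}.

\begin{lemma}\label{decode}
There is an absolute constant $C_0$ with the following property. For all large $\lambda$ and all $N$ with $\lambda\le N\le e^\lambda/2$, there are a positive integer $L\le\lambda^{C_0}$ and sets $H_s\subseteq[N]$, for $s\in\{0,1\}^\lambda$, such that:
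\begin{enumerate}
\item For uniform $s$, we have $\E|H_s|\ge N/25$.
\item Given $s$, the set $H_s$ can be computed in time $\poly(N)$.
\item Given any $S\subseteq[N]$, all $s$ with $\sum_{u\in S}\chi_s(u)\ge L$ can be listed in time $\poly(N)$.
\end{enumerate}
The sets are specified by a public string of $\poly(N)$ bits, which these algorithms receive. A uniformly random string works with probability $1-o(1)$.
\end{lemma}

The point is that $L$ does not grow with $N$. The seed can be recovered from a tiny, adversarially chosen set of users in which $H_s$ has a clear majority.

Fix $k$, let $Z=[N]\times[k]$, and let $s\mapsto F_s\in\{\pm1\}^Z$ be a pseudorandom generator. The loss functions of our problem are the zero function and one function $\ell_{z,y}$ for each item $z=(u,j)$ and label $y\in\{\pm1\}$. A user reports $\ell_{z,y}$ by posting $(z,y)$. There are two kinds of experts.
\begin{itemize}
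\item A \emph{table} is a vector $x\in\{-1,0,1\}^Z$ with at most $K=kL$ nonzero entries. Its loss is $\ell_{z,y}(x)=-yx(z)$.
\item A \emph{key} is a string $s\in\{0,1\}^\lambda$. Its loss is $\ell_{z,y}(s)=-yF_s(z)$ if $u\in H_s$, and $1$ otherwise.
\end{itemize}
Here $u$ is just the first coordinate of the item. In the single-user problem, one user faces an arbitrary sequence of these losses.

\begin{lemma}\label{leaders}
Given any sequence of $t$ losses, one can list in time $\poly(N,k,t)$ every key whose total loss is strictly smaller than that of every table.
\end{lemma}
\begin{proof}
Let $w_z$ be the absolute value of the sum of the labels given to item $z$. For $\theta\in[t]$, let $R_\theta=\{z:w_z\ge\theta\}$. The best table gains the sum of the $K$ largest $w_z$, which equals
\[
\sum_{\theta=1}^t\min\{K,|R_\theta|\}.
\]
On an item $z=(u,j)$, key $s$ gains at most $w_z$ if $u\in H_s$. Otherwise it loses $1$ on each occurrence of $z$, and so gains at most $-w_z$. Its total gain is therefore at most
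\[
\sum_{(u,j)\in Z}\chi_s(u)w_{(u,j)}=\sum_{\theta=1}^t\ \sum_{(u,j)\in R_\theta}\chi_s(u).
\]
If $s$ beats every table, then for some $\theta$ the inner sum exceeds $\min\{K,|R_\theta|\}$. It cannot exceed $|R_\theta|$, so it exceeds $K=kL$. Hence for some $j$ the set $S_{\theta,j}=\{u:(u,j)\in R_\theta\}$ satisfies $\sum_{u\in S_{\theta,j}}\chi_s(u)>L$. Apply Lemma~\ref{decode} to each of these $tk$ sets, and keep the keys that beat the best table.
\end{proof}

In particular, the best expert in hindsight can be found exactly in polynomial time. The same lemma gives an online learner.

\begin{lemma}\label{single}
There is a single-user algorithm that runs in time $\poly(N,k,T)$ and has expected regret $O(\sqrt{T\log M})$ on every sequence of these losses.
\end{lemma}
\begin{proof}
We first compete with the tables. Run projected gradient descent \cite{zinkevich}, starting at $0$, on
\[
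\{v\in\mathbb R^Z:\|v\|_\infty\le1,\ \|v\|_1\le K\}.
\]
Tables have squared norm at most $D=\min\{K,Nk\}\le\log_2M$, and gradients have norm at most $1$. With step size $\sqrt{D/T}$, the regret on every prefix is at most $\sqrt{DT}$.

To play a random table with mean $v$, place half-open intervals of lengths $|v_z|$ end to end. Choose the items whose intervals meet a uniformly shifted copy of the integers, and give them the signs of $v$. At most $K$ items are chosen. Call this algorithm the \emph{table learner}.

After every round, apply Lemma~\ref{leaders} to the losses so far. For each key $s$, define a \emph{proxy} that follows the table learner until $s$ is first listed, and plays $s$ in all later rounds. Suppose $s$ is first listed after round $\tau$. On the first $\tau-1$ rounds $s$ is no better than the best table, and round $\tau$ contributes at most $2$. So the proxy's expected loss exceeds the loss of $s$ by at most $\sqrt{DT}+2$. The same bound holds if $s$ is never listed.

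Now run multiplicative weights over the table learner and the $2^\lambda$ proxies, using their expected losses. This adds regret $O(\sqrt{T\lambda})$, and $\lambda\le\log_2M$. Only polynomially many keys are ever listed. All other proxies have the same weight and make the same recommendation, so they can be stored together. Working to polynomially many bits of precision changes the regret by $O(1)$.
\end{proof}

\subsection{Putting it all together}\label{together}

It remains to show that collaboration is hard. One point needs care: $H_s$ reveals information about $s$, so we cannot treat $F_s$ as pseudorandom given $H_s$. We instead bound the algorithm's gain on all sets of users at once, by a quantity that can be computed without knowing $s$.

Let $T\ge Nk$ and $r=\lfloor T/(Nk)\rfloor$. Choose a power of two $\beta$ with
\[
\frac1{200\sqrt r}\le\beta\le\frac1{100\sqrt r},
\qquad\text{and put}\qquad\Gamma=Nkr\beta.
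\]
Given $F\in\{\pm1\}^Z$, present each item $z=(u,j)$ to user $u$ exactly $r$ times, in a fixed order, with independent labels of mean $\beta F(z)$.

Let $v_t$ be the label predicted by the expert chosen in round $t$. That is, $v_t=x(z_t)$ for a table $x$, and $v_t=F_{s'}(z_t)$ for a key $s'$. In both cases the algorithm gains at most $y_tv_t$. Its gain on any set of users is therefore at most
\[
G=\sum_{u=1}^N\max\Big\{0,\sum_{t:u_t=u}y_tv_t\Big\}\in[0,T],
\]
where the inner sums omit the zero-loss rounds.

\begin{lemma}\label{ideal}
If $F$ is uniformly random, every algorithm has $\E G\le(0.015+200/\sqrt k)\,\Gamma$.
\end{lemma}
\begin{proof}
Let $Y_t$ be the sum of the earlier labels of item $z_t$. Given the past and the algorithm's coins, Bayes' rule shows that $F(z_t)$ has mean $\mu_t=\tanh(Y_t\operatorname{artanh}\beta)$. So $y_t$ has conditional mean $\beta\mu_t$.

Since $Y_t$ is an integer and $\tanh$ is subadditive on $[0,\infty)$, we have $|\mu_t|\le\beta|Y_t|$. Also $\E Y_t^2\le r+\beta^2r^2\le2r$. Thus $\E|\mu_t|\le\beta\sqrt{2r}\le0.015$.

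For each user, write
\[
\sum_{t:u_t=u}y_tv_t=\sum_{t:u_t=u}\beta\mu_tv_t+\sum_{t:u_t=u}(y_t-\beta\mu_t)v_t.
\]
The first sum has expected absolute value at most $0.015\,kr\beta$. The second consists of $kr$ martingale differences of variance at most $1$, so its expected absolute value is at most $\sqrt{kr}$. Sum over users, and note that $N\sqrt{kr}\le200\,\Gamma/\sqrt k$.
\end{proof}

\begin{theorem}\label{explicit}
Suppose there are one-way functions secure against polynomial-size circuits. There are absolute constants $c,C>0$ such that the following holds. Let $N(\lambda),k(\lambda)\ge\lambda$ be polynomially bounded. For large $\lambda$, the problem of Section~\ref{nooracle} has $k\le\log_2M\le k\lambda^C$, and:
\begin{enumerate}
\item In time $\poly(\lambda,T)$, a single user can evaluate losses, find the best expert in hindsight, and achieve regret $O(\sqrt{T\log M})$.
\item For every polynomially bounded $T(\lambda)\ge Nk$, every polynomial-time algorithm for $N$ users has regret at least $c\sqrt{TNk}$ for all sufficiently large $\lambda$.
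\end{enumerate}
All algorithms are given the public string of Lemma~\ref{decode}.
\end{theorem}
\begin{proof}
We have $2^k\le M\le2^\lambda+(2Nk+1)^{kL}$, and $\log_2(2Nk+1)\le\lambda$ for large $\lambda$. This gives the bounds on $M$, with $C=C_0+2$. The first claim follows from Lemmas~\ref{decode}, \ref{leaders} and~\ref{single}.

For the second, run the experiment above with $F=F_s$ for a uniform key $s$. Consider the test that takes a string $F$, generates the labels, simulates the algorithm, and accepts with probability $G/2^{\lceil\log_2T\rceil}$. This test has polynomial size and does not use $s$. So replacing a uniform $F$ by $F_s$ changes $\E G$ by at most $2T\lambda^{-\omega(1)}=o(1)$. By Lemma~\ref{ideal}, the algorithm's expected gain on $H_s$ is at most $0.02\,\Gamma$ for large $\lambda$.

The key $s$ has expected gain $kr\beta$ on each user in $H_s$. By Lemma~\ref{decode}, its expected gain on $H_s$ is at least $0.04\,\Gamma$. Therefore
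\[
\E\,\Reg(H_s,s)\ge0.02\,\Gamma\ge10^{-4}Nk\sqrt r\ge10^{-4}\sqrt{TNk/2}.
\]
Some fixed choice of $s$ and the labels gives at least this much regret.
\end{proof}

Corollary~\ref{simple} is the case $N=k=\lambda^{\lceil C/\delta\rceil}$.

The proof used nothing about $v_t$ except that it lies in $[-1,1]$ and is computed efficiently before $y_t$ is seen. So the lower bound also holds for algorithms that predict labels directly instead of choosing experts.

Nor does a promise that $H$ is a large majority help. Add $99N$ users who each see $kr$ zero losses, and include them in $H$. Then $H$ contains at least $99\%$ of the users, $N$ and $T$ grow by constant factors, and the regret is unchanged.

\section{Open questions}

Efficient collaboration must use more about a problem than the existence of an efficient single-user learner. Several questions remain about what it can use.

\begin{itemize}
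\item \textbf{Binary classification.} Theorem~\ref{blackbox} applies to ordinary classifiers, but the keys in Theorem~\ref{explicit} suffer maximal loss outside $H_s$ whatever the label. Is there an explicit class of binary classifiers with the same gap?
\item \textbf{Natural problems.} Our example was built for the purpose. How large can the gap be for a natural combinatorial class, such as matchings or spanning trees?
\item \textbf{The exact speedup.} Blocks let $\Theta(\log N)$ users pool their data in polynomial time, while Corollary~\ref{simple} limits the speedup to $N^\delta$. Does a stronger cryptographic assumption give the logarithmic limit of Theorem~\ref{blackbox}?
\item \textbf{Very few calls.} Theorem~\ref{blackbox} assumes $Q\ge T^2$. With a constant number of calls per round, is any unbounded speedup possible?
\end{itemize}

\appendix

\section{Defining the sets $H_s$}\label{sets}

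We use a list-decodable binary code, such as a Reed--Solomon code concatenated with a Hadamard code \cite{gs}. For all $\lambda$ and $\gamma\in(0,1)$, this gives an injective map $\enc:\{0,1\}^\lambda\to\{\pm1\}^m$ with $\lambda\le m\le\poly(\lambda/\gamma)$. In time $\poly(\lambda/\gamma)$ one can compute $\enc(s)$, and, given $v\in\{\pm1\}^m$, list all $s$ with $\ip v{\enc(s)}\ge\gamma m$.

Take $\epsilon=1/(16\lambda)$, $\gamma=\epsilon^2/4$ and $L=m^2$. The public string consists of independent uniform vectors $a_1,\dots,a_N\in\{\pm1\}^m$. Define
\[
H_s=\{u:\ip{a_u}{\enc(s)}^2\ge4m\}.
\]
A set concentrated on $H_s$ has excess variance in the direction $\enc(s)$. To find this direction we use the matrix
\[
A_S=\sum_{u\in S}(a_ua_u^\top-I).
\]
We first show that no set $S$, however it is chosen, makes this matrix large in Frobenius norm.

\begin{lemma}\label{frobenius}
With probability at least $1-e^{1-m^2}$, every $S\subseteq[N]$ satisfies
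\[
\|A_S\|_F\le16\big(3m^2+|S|\ln(2N)\big).
\]
\end{lemma}
\begin{proof}
Fix a matrix $P$ with $\|P\|_F=1$, and let $X_u=\ip P{a_ua_u^\top-I}$. This is a polynomial of degree two in independent uniform signs, with
\[
\E X_u^2=\sum_{i<j}(P_{ij}+P_{ji})^2\le2.
\]
Hypercontractivity \cite[Chapter 9]{odonnell} states that such a polynomial has $\|X_u\|_p\le(p-1)\|X_u\|_2$ for $p\ge2$. So $\|X_u\|_p\le\sqrt2\,p$ for all $p\ge1$. Using $p!\ge(p/e)^p$,
\[
\E e^{X_u/8}\le\sum_{p\ge0}(\sqrt2\,e/8)^p\le2.
\]
By independence and Markov's inequality,
\[
\Pr\Big[\ip P{A_S}>8\big(3m^2+|S|\ln(2N)\big)\Big]\le e^{-3m^2}N^{-|S|}.
\]
Take a union bound over all $S$, and over $P$ in a $\frac12$-net of the unit sphere of size at most $5^{m^2}$. Since $\sum_SN^{-|S|}=(1+1/N)^N\le e$, the failure probability is at most $e^{1-m^2}$. Finally, $\|A_S\|_F$ is at most twice the maximum of $\ip P{A_S}$ over the net.
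\end{proof}

\begin{proof}[Proof of Lemma~\ref{decode}]
The second property is immediate.

For the first, the numbers $\Pr_s[u\in H_s]$, as functions of the $a_u$, are independent and lie in $[0,1]$. Their common mean is the probability that a sum of $m$ uniform signs has absolute value at least $2\sqrt m$. By the central limit theorem, this exceeds $0.045$ for large $m$. Since $N\ge\lambda$, Hoeffding's inequality shows that their average is at least $0.04$ with probability $1-o(1)$.

For the third, assume the conclusion of Lemma~\ref{frobenius}. Suppose $\sum_{u\in S}\chi_s(u)\ge L$, and write $q=\enc(s)$ and $A=A_S$. The definition of $H_s$ gives $\chi_s(u)\le\ip{a_u}q^2/(2m)-1$ for every $u$. Summing over $S$,
\[
L\le\frac{q^\top Aq}{2m}-\frac{|S|}2.
\]
Since $\ln(2N)\le\lambda$, Lemma~\ref{frobenius} gives $\|A\|_F\le16\lambda(2L+|S|)$. Hence $A\ne0$ and
\[
q^\top Aq\ge m(2L+|S|)\ge\epsilon m\|A\|_F.
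\]
Writing $A^{(i)}$ for the rows of $A$, the Cauchy--Schwarz inequality gives
\[
\sum_i|\ip{A^{(i)}}q|\ge q^\top Aq\ge\epsilon\sqrt m\sum_i\|A^{(i)}\|_2.
\]
So some nonzero row has a real multiple $v$ with $\|v\|_2^2=m$ and $\ip vq\ge\epsilon m$.

We now round $v$ to a binary string. For $\theta>0$, let $v^\theta_i=\operatorname{sign}(v_i)\,\mathbf 1[|v_i|>\theta]$. Then
\[
\ip vq=\int_0^\infty\ip{v^\theta}q\,d\theta.
\]
The vector $v^\theta$ has at most $m/\theta^2$ nonzero entries, so the range $\theta>2/\epsilon$ contributes at most $\epsilon m/2$. Therefore some $\theta\le2/\epsilon$ has $\ip{v^\theta}q\ge\epsilon^2m/4=\gamma m$. Replace the zeros of $v^\theta$ either all by $+1$ or all by $-1$. The two resulting strings average to $v^\theta$, so one of them has inner product at least $\gamma m$ with $q$.

This string is determined by a row of $A$, a sign, one of at most $m$ thresholds, and one of two fillings. We can therefore enumerate at most $4m^2$ candidates without knowing $s$. Run the list decoder on each, and keep the keys that satisfy $\sum_{u\in S}\chi_s(u)\ge L$. This finds all such keys in time $\poly(N)$.
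\end{proof}

\end{document}
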